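# Stochastic Rounding Restores Rank Whenever the Rounding Pattern Has a Robust Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding is known to give full column rank to a tall matrix whose columns carry enough rounding variance. We determine, up to a polylogarithmic factor, when it does so for matrices of every shape and every pattern of variances. Join row $i$ to column $j$ with probability $t$ times the normalized rounding variance of entry $(i,j)$. If this random graph is likely to contain a matching of size $r$ for $t$ of order $\log^{-4}n$, then the rounded matrix is likely to have rank at least $r$, whatever the input. If such a matching is unlikely for $t=2$, then some input with the same variances is likely to round to a matrix of smaller rank. The result holds for all real random matrices with independent entries, and it has a quantitative form for products of singular values. The first half of the proof also gives a short proof of the Kahn–Komlós–Szemerédi theorem.

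## 1 Introduction

Stochastic rounding (SR) sends a real number to one of its two neighbors in a finite set, with the probabilities that make the result unbiased. The idea dates from about 1950 and is now common in low-precision machine learning [6].

Dexter, Boutsikas, Ma, Ipsen and Drineas [7] discovered that SR also regularizes. If $A$ is $n\times d$ with $d=o((n/\log n)^{1/4})$, then the rounded matrix $\tilde A$ has smallest singular value at least about $\mathcal R\sqrt{n\nu}$, even when $A$ is rank deficient. Here $\mathcal R$ bounds the rounding errors, and $\mathcal R^2n\nu$ is the smallest total rounding variance of a column. They asked how far the assumptions can be relaxed, and how close SR comes to a Gaussian perturbation.

Three features make this hard. The matrix $A$ is arbitrary, each error takes only two values, and the variances can vanish on any set of positions. We handle all three at once and identify the condition under which SR restores rank.

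### 1.1 Our results

Let $v_{ij}$ be the variance of $\tilde A_{ij}$ divided by the squared gap between the two neighbors of $A_{ij}$. Let $G(t)$ be the random bipartite graph that joins row $i$ to column $j$ with probability $\min(1,tv_{ij})$, independently. Write $m(G)$ for the size of a largest matching. We prove that for every $r$ and every $0<\varepsilon\le1/2$,

$$
\Pr\big[m(G(2))<r\big]\ \le\ \sup_A\Pr\big[\operatorname{rank}\tilde A<r\big]\ \le\ \Pr\Big[m\Big(G\Big(\frac{c}{\log^4(n/\varepsilon)}\Big)\Big)<r\Big]+\varepsilon. \tag{1}
$$

The supremum is over all inputs and number formats with the given $v_{ij}$, and $c>0$ is an absolute constant. Four comments help to interpret (1).

1. Nothing is assumed about the aspect ratio, the norm of $A$, or the variances. Square, sparse, banded and graded matrices are all covered.

2. One number governs the outcome. Let $t_*$ be the least $t$ for which $G(t)$ matches all columns with probability at least $1/2$. The graph $G(t)$ contains $\lfloor t/t_*\rfloor$ independent copies of $G(t_*)$. So if $t_*=o(\log^{-4}n)$, every input rounds to full column rank with probability $1-o(1)$. If $t_*>2$, some input fails with probability above $1/2$.

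3. Gaussian noise guarantees a rank at least as large as the largest matching in its support. Thus, as far as worst-case rank is concerned, SR acts like Gaussian noise on a randomly thinned support.

4. Theorem 4.1 is quantitative. For instance, if all gaps and variances are comparable and not too small, the bound $\mathcal R\sqrt{n\nu}$ of [7] holds up to a constant for the geometric mean of the singular values, even for square matrices.

Section 2 gives background and Section 3 discusses prior work. Section 4 states and proves the bounds, and Section 5 lists open problems. Two auxiliary proofs are in the appendices.

## 2 Background

### 2.1 Notation

Matrices are real and $n\times d$, with $n\ge d$ and $n\ge2$. A position $(i,j)$ is often written $e$. The *volume* $\operatorname{vol}_r(M)$ is the square root of the sum of the squared $r\times r$ minors. It is positive exactly when $\operatorname{rank}M\ge r$, and $\operatorname{vol}_d(M)=\sigma_1(M)\cdots\sigma_d(M)$.

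The letters $c,C$ denote positive absolute constants, which we do not optimize. The letter $g$ denotes a standard normal variable or vector.

### 2.2 Stochastic rounding and profiles

Let $M$ have independent entries, and let $M'$ be an independent copy. Numbers $v_e\ge0$ and $\Delta_e>0$ form a *profile* of $M$ if

$$\Pr\big[|M_e-M'_e|\ge\Delta_e\big]\ge2v_e\quad\text{for all }e. \tag{2}$$

A profile defines the graph $G(t)$ as in Section 1.1. Let $\operatorname{wt}_r(G)$ be the largest value of $\prod_{e\in\pi}\Delta_e$ over matchings $\pi$ in $G$ with $r$ edges. It is zero if there is no such matching.

Suppose $A_e$ lies between consecutive representable numbers at distance $\Delta_e$. SR-nearness rounds it up with the probability $p_e$ that makes the result unbiased, independently of the other entries. The normalized variance is $v_e=p_e(1-p_e)$, and (2) holds with equality for $M=\tilde A$. For a representable entry, $v_e=0$ and $\Delta_e$ can be chosen freely.

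### 2.3 Matchings and covers

Let $x=(x_{ij})$ be an array of nonnegative integer weights, and let $F(x)$ be the largest total weight of a matching. A *cover* is a pair $(a,b)$ of nonnegative integer vectors with $a_i+b_j\ge x_{ij}$ for all $i,j$. Egerváry's theorem [21, Chapter 17] states that the minimum of $\sum a_i+\sum b_j$ over covers is $F(x)$. Covers that attain it are *optimal*.

**Lemma 2.1.** *One optimal cover $(a^+,b^-)$ has the largest $a$ and the smallest $b$. One optimal cover $(a^-,b^+)$ has the smallest $a$ and the largest $b$. Put $\gamma_i=a_i^+-a_i^-$.*

*(i) Changing one weight by 1 changes each $a_i^++b_j^-$ and each $a_i^-+b_j^+$ by at most 3.*

*(ii) Suppose some weights in row $i$ are increased, and each increased weight $x_{ij}$ stays strictly below $a_i^-+b_j^+$. Then $F$ and $(a^-,b^+)$ do not change. Every $\gamma_k\le\gamma_i$ keeps its value, and every $\gamma_k>\gamma_i$ stays above $\gamma_i$.*

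*(iii) For each column $j$ there is a set $S$ of at most two rows such that setting $x_{ij}=0$ for all $i\notin S$ does not change $(a^+,b^-)$.*

The proof is in Appendix A.

## 3 Prior work

Ma, Yu and Drineas [20] extended [7] to a small constant aspect ratio. For identically distributed noise, Tikhomirov [24] bounded $\sigma_d$ for arbitrary shifts whenever $n/d$ stays above 1. Square matrices with dense noise are treated in [15, 18], under conditions on the shift. Cook [5] allows certain dense patterns of variances, and Han [13] treats bands of polynomial width. These works bound the smallest singular value itself, but only for restricted patterns.

Kahn, Komlós and Szemerédi [16] proved that a random sign matrix is singular with exponentially small probability. Later work found the sharp rate [25], allowed different laws for different entries [4], and treated homogeneous sparse matrices [3, 10]. For independent indeterminates, rank equals matching number [8]. The same is likely for entries drawn from many more than $n$ values [19], whereas SR provides only two. We know of no earlier rank criterion for arbitrary patterns of discrete noise.

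Several ingredients of our proof have precedents. Comparing a random vector with a sparser one by Fourier analysis is the idea of Halász [12] and of [16, 23], and Lemma 4.5 is a variant of their inequality. Step 2 follows Barvinok's treatment of Gaussian determinants [2]. Extreme covers come from the theory of assignment games [22, 17]. Comparing pivotal probabilities follows Aizenman and Grimmett [1]. What we add is the replacement by a mixture, applied to the columns and then to the rows, and the percolation comparison in Proposition 4.6.

## 4 Bounding the rank and volume of the rounded matrix

### 4.1 A simple example

The following pattern, due to Goel, Kapralov and Khanna [11], shows that large row and column variances do not suffice.

A *block* is a $k\times k$ pattern with one position removed, which leaves one short row and one short column. Form $k$ chains of $\ell$ blocks each. Within a chain, link the short row of each block to the short column of the next. Add one row linked to the first short column of every chain, and one column linked to the last short row of every chain. Then $n=d=\ell k^2+1$, and every row and column has exactly $k$ positions.

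Let $A$ equal $1/2$ on this pattern and zero elsewhere, and round to $\{0,1\}$. A perfect matching must use all $\ell+1$ links of some chain, so $\tilde A$ is nonsingular with probability at most $k2^{-\ell-1}$. For $\ell=\lceil2\log_2k\rceil$, this tends to zero, although every row and column has variance of order $\sqrt{n/\log n}$. Gaussian noise with the same variances gives a nonsingular matrix almost surely.

### 4.2 General random perturbations

Our main theorem shows that the loss of matchings under thinning is the only obstruction.

**Theorem 4.1.** *Let $M$ have independent entries and profile $(v_e,\Delta_e)$. Let $0<\varepsilon\le1/2$, and put*
$$\Lambda=1+\log_2\frac{\max_e\Delta_e}{\min_e\Delta_e},\qquad t=\frac{c}{\log^4(n\Lambda/\varepsilon)}.$$
*Then for all $1\le r\le d$ and $T>0$,*
$$\Pr\big[\operatorname{vol}_r(M)\le(\varepsilon/4)^3\,8^{-r}\,T\big]\le\Pr\big[\operatorname{wt}_r(G(t))<T\big]+\varepsilon. \tag{3}$$

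**Corollary 4.2.** *Let $M$ have independent entries, and put $v_e=\frac12\Pr[M_e\ne M'_e]$ and $t=c/\log^4(n/\varepsilon)$. Then*
$$\Pr[\operatorname{rank}M<r]\le\Pr[m(G(t))<r]+\varepsilon.$$

*Proof.* Apply Theorem 4.1 with all $\Delta_e=\Delta$, equality in (2), and $T=\Delta^r$. Then let $\Delta\to0$. ∎

We make three comments.

1. Adding a deterministic matrix to $M$ does not change its profile. No moments are required.

2. The theorem bounds a product of singular values because $\sigma_d$ alone admits no bound independent of $A$. For example, let $\tilde A=\begin{pmatrix}E_1&KI\\0&E_2\end{pmatrix}$ with random $0/1$ blocks $E_1,E_2$. Testing on $(y,-E_1y/K)$ gives $\sigma_d\le\|E_1\|\|E_2\|/K$, and $K$ is arbitrary.

3. The proof is unchanged if minors are replaced by permanents. In particular, the argument of Appendix B recovers the exponential bound of [14] on the probability that a random sign permanent vanishes.

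### 4.3 Perturbations from SR-nearness

Corollary 4.2 with $M=\tilde A$ is the upper bound in (1). Here are two explicit cases with $n=d$ and arbitrary $A$.

**Corollary 4.3.** *Suppose the positions with $v_e\ge v$ contain a pattern with exactly $k$ positions in each row and column. If $vk^2\ge Cn\log^5n$, then $\tilde A$ is nonsingular with probability $1-o(1)$.*

*Proof.* By [11, Theorem 2.1], keeping each edge of a $k$-regular bipartite graph on $2n$ vertices with probability $Cn\log n/k^2$ leaves a perfect matching with probability $1-o(1)$. Apply Corollary 4.2 with $\varepsilon=1/n$. ∎

For constant $v$, Section 4.1 shows that this threshold $k=n^{1/2+o(1)}$ is sharp.

**Corollary 4.4.** *Suppose that $\Delta_e\ge\Delta$ and $v_e\ge v\ge C(\log n)/n$ for all $e$. With probability at least $1-e^{-cvn}$,*
$$\big(\sigma_1(\tilde A)\cdots\sigma_n(\tilde A)\big)^{1/n}\ge c\,\Delta\sqrt{nv}.$$

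This corollary loses no logarithms. Its proof, in Appendix B, needs only Steps 1 and 2 below. Rounding $A=0$ to $\{-1,1\}$ gives the theorem of [16].

### 4.4 A Littlewood–Offord bound

For $s>0$ we attach two compound Poisson variables to each position $e$, independently across positions.

The first is a sparse, symmetric version of $M_e$. Let $\lambda_e$ be the law of $M_e-M'_e$, restricted to $\{|y|\ge\Delta_e\}$ and rescaled to have mass $v_e$. Let $Y_e(s)$ have characteristic function $\exp(-s\int(1-\cos\theta y)\,d\lambda_e(y))$. By (2), $2\lambda_e$ is dominated by the law of $M_e-M'_e$. Since $z\le e^{z-1}$,

$$\big|\mathbb Ee^{\mathrm i\theta M_e}\big|=\big(\mathbb E\cos\theta(M_e-M'_e)\big)^{1/2}\le\mathbb Ee^{\mathrm i\theta Y_e(1)}. \tag{4}$$

The second is sparse Gaussian noise. A *mark* consists of a normal variable $g$ and an independent integer *level* $\ell\ge0$ with $\Pr[\ell\ge k]=8^{-k}$. Note that $\mathbb E4^\ell=7/4$. Let $\Gamma_e(s)$ be the sum of $\Delta_e2^\ell g$ over a Poisson$(sv_e)$ number of independent marks.

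Write $K_u(\xi)=\exp(-\langle u,\xi\rangle^2/2)$.

**Lemma 4.5.** *Let $0<\delta<1$ and $\beta=\delta^2/200$. Let $\xi$ have independent coordinates, indexed by a set of positions, with $|\mathbb Ee^{\mathrm i\theta\xi_e}|\le\mathbb Ee^{\mathrm i\theta Y_e(s)}$ for all $\theta$. Then for every $u$,*
$$\mathbb EK_u(\xi)\le\delta\,\mathbb EK_u(Y(\beta s))+(1-\delta)\,\mathbb EK_u(\Gamma(\beta s)).$$

*Proof.* Put
$$\psi(\theta)=s\sum_e\int(1-\cos\theta u_ey)\,d\lambda_e(y),\qquad D=s\sum_ev_e\min(1,\Delta_e^2u_e^2).$$
Since $K_u(\xi)=\mathbb E_ge^{\mathrm ig\langle u,\xi\rangle}$, we have $\mathbb EK_u(\xi)\le\mathbb Ee^{-\psi(g)}$ and $\mathbb EK_u(Y(\beta s))=\mathbb Ee^{-\beta\psi(g)}$. Jensen's inequality gives
$$\mathbb EK_u(\Gamma(\beta s))\ge\exp\Big(-\beta s\sum_ev_e\,\mathbb E\big[1-e^{-4^\ell\Delta_e^2u_e^2g^2/2}\big]\Big)\ge e^{-\beta D}.$$
So it suffices to prove
$$\mathbb Ee^{-\psi(g)}\le\delta\,\mathbb Ee^{-\beta\psi(g)}+(1-\delta)e^{-\beta D}. \tag{5}$$

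The function $\sqrt\psi$ is an $L^2$ norm of $1-e^{\mathrm i\theta u_ey}$. Hence it is continuous, even and subadditive. Also $\int_0^1\psi\ge D/7$, because $1-(\sin y)/y\ge\min(1,y^2)/7$.

Let $\Phi(q)=\Pr[\psi(g)\le q]$. Fix $0<q\le\beta D$ and put $k=\lceil\sqrt e/\delta\rceil$. Then $3(k-1)<5/\delta$ and $25q/\delta^2\le D/7$. By continuity there are $\theta_0,\dots,\theta_{k-1}\in[0,1]$ with $\sqrt{\psi(\theta_m)}=3m\sqrt q$.

Let $U=\{\psi\le q\}$. On $U+\theta_m$, the function $\sqrt\psi$ is within $\sqrt q$ of $3m\sqrt q$. These $k$ translates are therefore disjoint and lie in $\{\psi\le q/\beta\}$. Since $U$ is symmetric,
$$\Pr[g\in U+\theta_m]=e^{-\theta_m^2/2}\,\mathbb E\big[\cosh(\theta_mg)\mathbf 1_U(g)\big]\ge e^{-1/2}\Phi(q).$$
Thus $\Phi(q)\le\delta\Phi(q/\beta)$ for $q\le\beta D$. For larger $q$, we trivially have $\Phi(q)\le\delta\Phi(q/\beta)+1-\delta$. Integrating against $e^{-q}\,dq$ gives (5). ∎

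### 4.5 Proof of Theorem 4.1

#### Outline of proof

1. We apply Lemma 4.5 to every column and then to every row. This produces sparse Gaussian noise everywhere outside a small random block $I\times J$.
2. A matching of Gaussian entries forces a large volume.
3. Deleting $I\times J$ harms matchings no more than an independent thinning does, up to a small error.
4. We combine these bounds.

#### Step 1: Replacing columns and rows

Fix $\tau>0$ and $0<\delta<1$, and let $\Psi(M)=(1+\operatorname{vol}_r(M)^2/\tau^2)^{-1/2}$. Consider $\Psi$ as a function of one row or column $\xi$. Every minor is either linear in $\xi$ or does not involve it. So for some number $\alpha>0$ and some matrix $Q$,
$$\Psi=\alpha\,(1+\|Q\xi\|^2)^{-1/2}=\alpha\,\mathbb E_gK_{Q^Tg}(\xi).$$
This is a positive mixture of the kernels in Lemma 4.5.

By (4), we can therefore replace the columns one at a time without decreasing $\mathbb E\Psi$. Each column becomes $Y(\beta)$ with probability $\delta$, and $\Gamma(\beta)$ otherwise. Let $J$ be the set of columns of the first kind.

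Given $J$, the entries are again independent. Take a row, and condition on the other rows and on the numbers and levels of its marks. Its entries outside $J$ contribute a centered Gaussian to $\langle u,\xi\rangle$, with some variance $\sigma^2$. Averaging over them turns $K_u(\xi)$ into
$$(1+\sigma^2)^{-1/2}K_{u'}(\xi_J),\qquad u'=u_J/\sqrt{1+\sigma^2}.$$
So Lemma 4.5 applies to $\xi_J$ with $s=\beta$. We replace $\xi_J$ by $Y(\beta^2)$ with probability $\delta$, and by $\Gamma(\beta^2)$ otherwise. Do this for every row, and let $I$ be the set of rows of the first kind.

The resulting matrix $\hat M$ satisfies
$$\mathbb E\Psi(M)\le\mathbb E\Psi(\hat M). \tag{6}$$
Each row lies in $I$, and each column in $J$, independently with probability $\delta$. Outside $I\times J$, every entry is $\Gamma_e(\beta)$ or $\Gamma_e(\beta^2)$.

#### Step 2: Gaussian matchings give volume

By independent thinning, select a Poisson$(\beta^2v_e)$ number of marks at each $e\notin I\times J$. Put $s_e=\Delta_e2^\ell$, where $\ell$ is the largest selected level. Put $s_e=0$ if no mark is selected or if $e\in I\times J$. Let $\Pi^2$ be the largest permanent of an $r\times r$ submatrix of $(s_e^2)$.

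Condition on everything except the normal variables in the marks. The entries of $\hat M$ are then independent Gaussians, possibly constant, with standard deviations at least $s_e$. Consider the submatrix that attains $\Pi$, and write its columns in terms of independent standard normal vectors $g_1,\dots,g_r$.

Regard its determinant as a polynomial in $g_{k+1},\dots,g_r$. Let $\mathbf p_k$ be the vector of coefficients of the monomials that use all these columns. Then $\mathbf p_r$ is the determinant and $\|\mathbf p_0\|\ge\Pi$. Given $g_1,\dots,g_{k-1}$, we have $\mathbf p_k=\mathbf y+Qg_k$ with $\|Q\|_F=\|\mathbf p_{k-1}\|$.

The singular value decomposition of $Q$ and the convexity of $z^{-1/4}$ give
$$\mathbb E\|\mathbf y+Qg_k\|^{-1/2}\le\|Q\|_F^{-1/2}\,\sup_{z\in\mathbb R}\mathbb E|g+z|^{-1/2}\le2\|Q\|_F^{-1/2}.$$
By induction, the conditional mean of $\operatorname{vol}_r(\hat M)^{-1/2}$ is at most $2^r\Pi^{-1/2}$.

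For $0<\eta<1$, choose $\tau=\eta^24^{-r}T$. Since $\Psi\le\min(1,(\tau/\operatorname{vol}_r)^{1/2})$, we get $\mathbb E\Psi(\hat M)\le\Pr[\Pi<T]+\eta$. Also $\Psi(M)\ge1-\eta$ whenever $\operatorname{vol}_r(M)\le\eta\tau$. Hence (6) yields
$$\Pr\big[\operatorname{vol}_r(M)\le\eta^34^{-r}T\big]\le\Pr[\Pi<T]+2\eta. \tag{7}$$

#### Step 3: Removing the block

Consider an array with $N\ge2$ rows and columns in total. Let $X>L\ge1$ be integers, and put $\delta=2^{-15}/L$. Each row and each column is *bad* independently with probability $\delta$, and *good* otherwise. Let $I$ and $J$ be the sets of bad rows and bad columns.

In a *model*, the weights $x_e$ are nonnegative integers, independent given $I$ and $J$. Each position is of one of three kinds.

- A *fixed* position has a constant weight at most $X$. We put $h_e\equiv0$.
- A *plain* position has parameters $0\le w_e\le\delta$ and $B_e\in\{1,\dots,X-L\}$. For integers $y\ge1$,
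$$\Pr[x_e<y]=e^{-h_e(y)},\qquad\text{where } h_e(y)=w_e\,8^{-(y-B_e)_+}.$$
This is the law of $B_e$ plus the largest level among Poisson$(w_e)$ marks, with $x_e=0$ if there are none. The same formula defines $h_e(0)=w_e$.
- A *fragile* position is like a plain one, except that $x_e=0$ when $e\in I\times J$.

Some weight exceeds $X$ with probability at most $N^2e^{-L}$.

**Proposition 4.6.** *Make every fragile position plain and divide its $w_e$ by 4. For every integer $f$, this increases $\Pr[F(x)\ge f]$ by at most $N^7X^2e^{-L}$.*

*Proof.* Define the *costs* of row $i$ and column $j$ by
$$z_i=\sum_{j\in J}h_{ij}(a_i^-+b_j^+),\qquad z'_j=\sum_{i\in I}h_{ij}(a_i^++b_j^-).$$
Let $Z$ be the largest cost. We show that a bad row of small cost can be made good at little expense, and then that all costs are small.

**(a) Making a row good.** The weights of a good row $i$ arise from those of a bad row $i$ by drawing its fragile positions in $J$ afresh. Call the draw *safe* if each new weight $x_{ij}$ is zero or less than $a_i^-+b_j^+$. A draw is safe with probability at least $e^{-z_i}$, and Lemma 2.1(ii) then applies.

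Let $H\ge0$ be a function of the weights, of $J$, and of $I\setminus\{i\}$. If safe draws do not decrease $H$, it follows that
$$\mathbb E[H;\ i\in I,\ z_i\le1]\le\frac{e\delta}{1-\delta}\,\mathbb E[H;\ i\notin I]\le3\delta\,\mathbb E[H;\ i\notin I]. \tag{8}$$

**(b) A gap in the law of $Z$.** We claim that in every model
$$\Pr[2^{-9}<Z\le1]\le2N^3Xe^{-L}. \tag{9}$$

Fix a column $j$ and an integer $0\le y\le X$, and put $m_i=h_{ij}(a_i^++y)\le\delta$. List the rows by increasing $\gamma_i$, breaking ties by index. The $k$-th *record* consists of:

- the set $J$ and the cover $(a^-,b^+)$;
- the first $k$ rows of the list, with their values $\gamma_i$;
- which of the first $k-1$ rows are bad.

The records form a filtration. The $k$-th record determines all row costs, and it determines $m_i$ for the $k$-th row.

Fix a value of the $k$-th record in which all row costs are at most 1, and let $i$ be its $k$-th row. By Lemma 2.1(ii), safe draws in row $i$ preserve this record. Applying (8) to its indicator shows that row $i$ is bad with conditional probability at most $3\delta$.

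For $0\le s\le1$ we have $1+3\delta(e^s-1)\le e^{6\delta s}$. So when all row costs are at most 1, the partial products of
$$\exp\big(m_i(\mathbf 1_{i\in I}-6\delta)/\delta\big)$$
along the list form a supermartingale. By Markov's inequality, outside an event of probability $e^{-L}$,
$$Z\le1\quad\Longrightarrow\quad\sum_{i\in I}m_i\le6\delta\sum_im_i+\delta L. \tag{10}$$

Next we bound the contribution of the good rows. For a set $S$ of at most two rows, let $(a^S,b^S)$ be the cover $(a^+,b^-)$ of the array in which column $j$ is zeroed outside $S$. Given $I$ and $J$, this cover is independent of the weights $x_{ij}$ with $i\notin S$. It covers all those weights with conditional probability at most
$$\exp\Big(-\frac18\sum_{i\notin I\cup S}h_{ij}(a_i^S+b_j^S)\Big),$$
because $h_e(y+1)\ge h_e(y)/8$. By Lemma 2.1(iii), $(a^S,b^S)=(a^+,b^-)$ for some $S$. A union bound over $S$ shows that, outside an event of probability $N^2e^{-L}$,
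$$\sum_{i\notin I}h_{ij}(a_i^++b_j^-)\le8L+2\delta\le9L. \tag{11}$$

If all weights are at most $X$, then $b_j^-\le X$. Suppose also that $Z\le1$, that (11) holds, and that (10) holds for every $y$. Taking $y=b_j^-$ gives
$$z'_j\le6\delta(z'_j+9L)+\delta L,\qquad\text{so}\qquad z'_j\le64\delta L=2^{-9}.$$
The same argument applies with rows and columns exchanged. The exceptional events have total probability at most $\big(N^2+N(X+1+N^2)\big)e^{-L}$, which proves (9).

**(c) The gap is not crossed.** List the positions that are not fixed as $e_1,\dots,e_m$, where $m\le N^2/4$. For $1\le k\le m$ and $0\le y\le X$, consider the following model on the same probability space. The positions $e_1,\dots,e_{k-1}$ keep their random weights, $e_k$ is fixed at $y$, and the later positions are fixed at zero. Let $Z_{k,y}$ be its largest cost, and put $Z_{m+1,0}=Z$.

Lemma 2.1(i) and the bound $h_e\le\delta$ give
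$$Z_{1,0}=0,\qquad Z_{k,y+1}\le2^9Z_{k,y},\qquad Z_{k+1,0}\le Z_{k,x_{e_k}}+\delta.$$
Suppose that all weights are at most $X$ and that no $Z_{k,y}$ lies in $(2^{-9},1]$. By induction, all of them are then at most $2^{-9}$. Applying (9) to each of these models, we obtain
$$\Pr[Z>1]\le2N^5X^2e^{-L}\quad\text{in every model}. \tag{12}$$

**(d) Changing one position.** Let $e=(i,j)$ be fragile, with function $h_e$, and consider the model in which $x_e$ is fixed at zero. Let $F_0$ be its largest matching weight. Let $F_1\le F_0$ be the largest weight of a matching that avoids row $i$ and column $j$. Restoring $x_e$ gives $F=\max(F_0,x_e+F_1)$. Put
$$\Theta=h_e(f-F_1)\ \text{ if }F_0<f,\qquad\Theta=0\ \text{ otherwise}.$$
Then $\Theta\le1$. Safe draws in row $i$ change neither $F_0$ nor $F_1$, so (8) applies to $\Theta$.

Restoring $e$ as a fragile position increases $\Pr[F\ge f]$ by
$$\mathbb E[1-e^{-\Theta};\ e\notin I\times J]\ge\tfrac12\,\mathbb E[\Theta;\ i\notin I].$$
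Restoring it as a plain position with parameter $w_e/4$ increases this probability by at most
$$\tfrac14\mathbb E\Theta\le\tfrac14(1+3\delta)\,\mathbb E[\Theta;\ i\notin I]+\Pr[Z>1].$$
So the change at $e$ gains at most the bound in (12). Summing over at most $N^2/4$ successive changes proves the proposition. ∎

#### Step 4: Combining the bounds

Round each $\Delta_e$ down to a power of two. This preserves (2) and decreases $\operatorname{wt}_r$ by a factor of at most $2^r$. After rescaling $M$, we have $\Delta_e=2^{k_e}$ with integers $0\le k_e\le\Lambda$. It suffices to prove (3) for this profile with $4^{-r}$ in place of $8^{-r}$. Since the nonzero values of $\operatorname{wt}_r$ are powers of two, we may raise $T$ to $2^q$ with an integer $q\ge0$.

Choose
$$L=\lceil C\log(n\Lambda/\varepsilon)\rceil,\qquad B=d(\lceil\Lambda\rceil+L)+1,\qquad X=2B,$$
and use $\delta=2^{-15}/L$ in Step 1. The selected marks of Step 2 define fragile weights with $w_e=\beta^2v_e\le\delta$ and $B_e=B+k_e$. Append $d-r$ extra rows whose weights are all fixed at $2B$. Then $N\le3n$. Put $f=(2d-r)B+q$.

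Suppose that all selected levels are at most $L$. A matching with $k$ extra edges and $m$ nonzero original edges has weight below $(2k+m+1)B$. Since $k\le d-r$ and $k+m\le d$, weight at least $f$ forces $k=d-r$ and $m=r$. The original edges of such a matching satisfy $\prod s_e\ge2^q$. Hence $F\ge f$ implies $\Pi\ge T$.

In the plain model of Proposition 4.6, each original position is nonzero independently, with probability $1-e^{-w_e/4}\ge\beta^2v_e/8$. Its support therefore contains a copy of $G(\beta^2/8)$. If that graph has $\operatorname{wt}_r\ge T$, then matching the remaining columns to the extra rows gives $F\ge f$.

Together, these facts give
$$\Pr[\Pi<T]\le\Pr\big[\operatorname{wt}_r(G(\beta^2/8))<T\big]+N^7X^2e^{-L}+n^28^{-L}.$$
For large $C$, the last two terms sum to at most $\varepsilon/2$. Moreover, $\beta^2/8\ge c/\log^4(n\Lambda/\varepsilon)$. Inequality (7) with $\eta=\varepsilon/4$ completes the proof. ∎

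### 4.6 The criterion is tight

**Theorem 4.7.** *For any $v_e\in[0,1/4]$, there is a matrix $A$ whose rounding to $\{0,1\}$ has these normalized variances and satisfies, for all $r$,*
$$\Pr[\operatorname{rank}\tilde A<r]\ge\Pr[m(G(2))<r].$$
*Likewise, every $M$ in Corollary 4.2 satisfies this lower bound after a suitable deterministic shift.*

*Proof.* Choose $A_e\in[0,1/2]$ with $A_e(1-A_e)=v_e$. Then $\tilde A_e$ is nonzero with probability $A_e\le2v_e$, so its support can be coupled to lie inside $G(2)$. A nonzero $r\times r$ minor requires a matching of size $r$ in the support.

For general $M$, subtract from each entry a most likely value $y_e$. Then $\Pr[M_e\ne y_e]\le\Pr[M_e\ne M'_e]=2v_e$, and the same argument applies. ∎

This proves the lower bound in (1).

## 5 Future work

We do not know whether the factor $\log^4(n/\varepsilon)$ is needed. We conjecture that $\operatorname{rank}M$ stochastically dominates $m(G(c))$ for an absolute constant $c$. Our method cannot show this, because a $k\times k$ block falls inside $I\times J$ with probability $\delta^{2k}$. For constant variances, the same block is empty in $G(c)$ with probability $e^{-\Theta(k^2)}$.

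It would also be useful to bound $\sigma_d(\tilde A)$ sharply in terms of $\|A\|$ and the pattern, and to treat symmetric rounding, where the determinant is quadratic in each row.

## Appendix A: Proof of Lemma 2.1

Let $(a,b)$ and $(a',b')$ be optimal covers, and let $s\ge0$ be an integer. Taking minima and maxima coordinatewise, both
$$\big(\min(a',a+s),\ \max(b',b-s)\big)\quad\text{and}\quad\big(\max(a'-s,a),\ \min(b'+s,b)\big) \tag{13}$$
are covers, as one sees by checking which term attains each minimum. Their sum is $(a+a',b+b')$, so both are optimal. The case $s=0$ gives the two extreme covers.

**(i)** Let $x^{-i}$ be $x$ without row $i$, and put $s=F(x)-F(x^{-i})$. Restricting an optimal cover to $x^{-i}$ shows that $a_i^+\le s$.

Conversely, replace row $i$ by $(x_{ij}-s)_+$. The new array has largest matching weight $F(x)-s$. Adding $s$ to $a_i$ in one of its optimal covers gives an optimal cover of $x$. Hence $a_i^+=F(x)-F(x^{-i})$.

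Raising one weight by 1 raises each of these two terms by 0 or 1, so $a_i^+$ changes by at most 1. By optimality, $b_j^-=\max_i(x_{ij}-a_i^+)_+$, which changes by at most 2. The other extreme cover is symmetric.

**(ii)** The old $(a^-,b^+)$ is still a cover, so $F$ does not change. The set of optimal covers shrinks but retains $(a^-,b^+)$. Hence this cover is still extreme, and no $\gamma_k$ increases.

Put $s=\gamma_i+1$. By (13),
$$\hat a=\min(a^+,a^-+s),\qquad\hat b=\max(b^-,b^+-s)$$
is optimal for the old weights. It also covers the new ones, since $\hat a_i+\hat b_j\ge a_i^-+b_j^+-1$. So each new $\gamma_k$ is at least the old $\min(\gamma_k,\gamma_i+1)$, which proves the claim.

**(iii)** Let $x^S$ be $x$ with column $j$ zeroed outside $S$. Using a maximum matching, choose a row $o$ with $F(x^{\{o\}})=F(x)$. For each row $i$, let $(a^{(i)},b^{(i)})$ be the cover $(a^+,b^-)$ of $x^{\{o,i\}}$. The sets of optimal covers are nested, so
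$$a^{(o)}\ge a^{(i)}\ge a^+,\qquad b^{(o)}\le b^{(i)}\le b^-.$$
If $b_j^{(i)}=b_j^-$ for some $i$, then $(a^{(i)},b^{(i)})$ covers $x$ and so equals $(a^+,b^-)$. In that case take $S=\{o,i\}$.

Otherwise $b_j^{(i)}\le b_j^--1$ for all $i$. By (13),
$$\hat a=\min(a^{(o)},a^++1),\qquad\hat b=\max(b^{(o)},b^--1)$$
is optimal for $x^{\{o\}}$, and $\hat b_j=b_j^--1$. For each $i$, either $\hat a_i=a_i^++1$ or $\hat a_i\ge a_i^{(i)}$. In both cases $\hat a_i+\hat b_j\ge x_{ij}$. So $(\hat a,\hat b)$ is optimal for $x$, contradicting the minimality of $b_j^-$. ∎

## Appendix B: Proof of Corollary 4.4

Apply Steps 1 and 2 with the constant profile $(v,\Delta)$, with $r=n$, and with $\delta=1/4$. By Hoeffding's inequality, $|I|,|J|\le n/2$ except with probability $2e^{-n/8}$.

Choose $\lfloor n/2\rfloor$ rows that contain $I$ and equally many columns that avoid $J$. This square block and its complementary square block both avoid $I\times J$. In each of them, the positions with $s_e>0$ form an $m\times m$ random bipartite graph, where $m\ge\lfloor n/2\rfloor$ and the edge probability is $p=1-e^{-\beta^2v}\ge cv$.

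Consider a set $S$ of rows and a set $S'$ of columns of one block, with $|S|+|S'|>m$ and $\min(|S|,|S'|)=k$. There are at most $2m^{2k}$ such pairs, and each spans at least $pkm/2$ edges in expectation. By Chernoff's bound, a given pair spans fewer than $pkm/8$ edges with probability at most $e^{-pkm/8}$. Since $vn\ge C\log n$, with probability at least $1-e^{-cvn}$ every pair spans at least
$$\frac{pm}{8}\,\big(|S|+|S'|-m\big)$$
edges.

By the max-flow min-cut theorem, the graph then supports a doubly stochastic matrix with entries at most $8/(pm)$. The permanent of any doubly stochastic $m\times m$ matrix is at least $m!/m^m\ge e^{-m}$, by the theorem of Egorychev and Falikman [9]. So the graph has at least $(pm/(8e))^m$ perfect matchings.

Multiplying over the two blocks gives $\Pi\ge(c\Delta\sqrt{nv})^n$. Inequality (7) with $\eta=e^{-n}$ finishes the proof. ∎
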